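# Sharp Limits for the Identification of Sparse Granger Causality under Band-Limited Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Granger causality is routinely applied to recordings that share a hidden drive, such as a slow drift or a brain rhythm, and such a drive creates spurious links. Sparse estimation is often credited with suppressing these links, but the standard LASSO guarantees for autoregressions assume temporally white process noise. In this work, we determine how much protection sparsity gives. We consider a bivariate autoregression of order $p$ whose inverse spectral density has at most $K$ nonzero coefficients per entry. A hidden input acts arbitrarily on a fraction $\gamma$ of the frequency axis. For a low-frequency band and $p=O(n)$, we show that the weakest Granger causality that any test can detect from $n$ samples is $\min\{1,\Lambda^{4K}/n\}$, up to polylogarithmic factors, where $\Lambda=\cot(\pi(1-\gamma)/4)$. The limit is attained by a LASSO fitted to notch-filtered covariances and followed by sparse extrapolation. Its error bound does not depend on $p$, and it extends to several bands of unknown location. The proof rests on a Turán inequality with the exact exponential rate: up to a polynomial factor, no $m$-term trigonometric polynomial is more concentrated on an arc than a Chebyshev polynomial.

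## I. Introduction

Granger causality (GC) [2], [3] asks whether the past of one time series improves the prediction of another. Its best-known weakness is that a hidden process acting on both series can produce such an improvement in the absence of any link. Hidden processes are often concentrated in frequency. Examples include trends and seasonality in economics, and drift, respiration and slow oscillations in neural recordings.

Das and Babadi [1] identified short records and latent confounding as the two main obstacles to GC analysis, and proposed the LASSO as a remedy for both. They introduced a LASSO-based statistic, the LGC, and analyzed it for links of squared size $k\log p/n$ in a $k$-sparse model. Their simulations include a hidden resonance. Their theory, like that of [4] on which it builds, assumes temporally white noise and so excludes such a process. They also asked for necessary conditions that hold for every test statistic. This leaves open whether sparsity protects against a hidden drive, and by how much.

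Existing treatments of hidden inputs use other information. Partial GC [5] and low-rank factor methods [6], [7] rely on additional observed series, and [8] relies on non-Gaussian noise or on structural restrictions. Band spectrum regression [9] and its robust version [10] discard contaminated frequencies, but concern regressions without feedback. Likelihoods restricted to a band [11], [12] have been studied for models of fixed dimension. To our knowledge, the minimax limit of GC detection under band-limited confounding was not known.

In this paper, we find this limit. For every band, we bound it from above and below by an extremal constant of sparse trigonometric polynomials, of the kind introduced by Turán [15]. Nazarov [16] determined the logarithm of this constant up to an absolute factor. We determine it asymptotically exactly when the band is an arc. This gives a sharp transition: polynomial detection rates are possible below $K=\log n/(4\log\Lambda)$ and impossible above it, where the hidden input can make a link indistinguishable from one in the opposite direction.

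Without confounding, sparsity replaces a factor $p$ by $k\log p$. Under confounding, it replaces $p$ by $K$ in an exponent. Obtaining this gain requires a different statistic from the LGC.

Section II formulates the problem and defines our statistic. Section III contains the results, and Section IV concludes. The sharp Turán inequality is proved in Appendix A.

## II. Background and Problem Formulation

Let $\mu$ be the uniform probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *band* is a closed set $E=-E\subset\mathbb T$ with $\mu(E)<1$, and $E_\Delta$ is its closed $\Delta$-neighborhood. For a scalar or matrix function $\mathbf D(\omega)=\sum_j\mathbf D_je^{-ij\omega}$, we write $\|\mathbf D\|$ and $\|\mathbf D\|_1$ for the $\ell_2$- and $\ell_1$-norms of all its coefficients. Thus $\|\mathbf D\|^2=\int\|\mathbf D(\omega)\|_F^2\,d\mu$. The corresponding inner product is $\langle\cdot,\cdot\rangle$, and $T_m$ is the Chebyshev polynomial of degree $m$.

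### A. Granger Causality in a BVAR Model with a Hidden Input

We observe $\mathbf z_t=[x_t,y_t]^\top$ for $-p<t\le n$, where $n\ge8$, from the stationary bivariate autoregressive (BVAR) model

$$\mathbf z_t=\sum_{j=1}^p\mathbf A_j\mathbf z_{t-j}+\boldsymbol\epsilon_t+\mathbf u_t. \tag{1}$$

The $\boldsymbol\epsilon_t$ are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and $\mathbf u_t$ is a hidden input. The model of [1] is the case $\mathbf u=\mathbf 0$. The cross-regression vector is $\boldsymbol\theta_{(2)}=((\mathbf A_j)_{1,2})_{j=1}^p$, and the null hypothesis of no link from $y$ to $x$ is $H_0:\boldsymbol\theta_{(2)}=\mathbf 0$.

Let $\mathbf A=\mathbf I-\sum_j\mathbf A_j\zeta^j$, evaluated at $\zeta=e^{-i\omega}$. By linearity, $\mathbf z=\mathbf z^\circ+\mathbf s$, where $\mathbf z^\circ$ and $\mathbf s$ are the responses to $\boldsymbol\epsilon$ and $\mathbf u$. The spectral density of $\mathbf z^\circ$ with respect to $\mu$, and its inverse, are

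$$\mathbf F=\mathbf A^{-1}\boldsymbol\Sigma\mathbf A^{-H},\qquad \mathbf Q=\mathbf F^{-1}=\mathbf A^H\boldsymbol\Sigma^{-1}\mathbf A .$$

The matrix $\mathbf Q$ is a trigonometric polynomial of degree at most $p$ with real coefficients. By the matrix Fejér–Riesz theorem, every positive definite polynomial of this kind comes from a unique stable pair $(\mathbf A,\boldsymbol\Sigma)$. We identify a model with its $\mathbf Q$, and mark true values with an asterisk.

### B. Regression-Based Inference under Confounding

Take $\mathbf A_j=\mathbf 0$, $\boldsymbol\Sigma=\mathbf I$ and $\mathbf u_t=[w_t,w_t]^\top$, where $w$ is an independent Gaussian process with a flat spectrum on $[-\pi\gamma,\pi\gamma]$. By symmetry, the population regression of $x_t$ on the past gives the lags of $x$ and of $y$ the same nonzero coefficient vector. For fixed $p$ and a vanishing penalty, the LGC therefore converges to a positive constant. Any vanishing threshold then gives a false positive with probability tending to one, however narrow the band is.

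Filtering before the regression does not resolve this, because GC is invariant under invertible causal filtering [13]. The information in the band has to be discarded and then reconstructed from the other frequencies.

### C. A Notched LASSO Statistic

Fix $M\ge2$. Let $\mathcal Q$ be the convex set of BVAR($p$) models satisfying $M^{-1}\mathbf I\preceq\mathbf Q(\omega)\preceq M\mathbf I$ for all $\omega$. Unless stated otherwise, $c$, $C$ and $C_1$ denote positive constants depending only on $M$.

The inputs of the procedure are a band $E$, a sparsity level $K$, a bound $\Pi\ge3$ on the hidden power, a guard width $\Delta\in(0,1]$ and a confidence parameter $r\ge1$. Set

$$L=\lceil 8r\Delta^{-1}\log(n\Pi)\rceil,\qquad \lambda=C_1\sqrt{r\log n/n},$$

with $C_1$ from Lemma B.2. If $8L>n$, the procedure returns any model in $\mathcal Q$. Otherwise, let $g$ be the notch filter of degree $L$ from Lemma B.1, and let $\psi=g^2$. Then $0\le\psi\le1$, $\psi$ is negligible on $E$, and $\psi\ge1/4$ outside $E_\Delta$.

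Filtering the record by $g$ gives $N=n+p-2L$ samples $\tilde{\mathbf z}_1,\dots,\tilde{\mathbf z}_N$. Let $\widehat{\boldsymbol\Gamma}$ be the trigonometric polynomial with coefficients

$$\widehat{\boldsymbol\Gamma}_j=\widehat{\boldsymbol\Gamma}_{-j}^\top=\frac1{N-j}\sum_{t=1}^{N-j}\tilde{\mathbf z}_{t+j}\tilde{\mathbf z}_t^\top,\qquad 0\le j\le p+2L .$$

The estimate is computed in three stages.

1. *LASSO.* Solve the convex program
$$\widetilde{\mathbf Q}\in\arg\min_{\mathbf Q\in\mathcal Q}\ \ell(\mathbf Q)+2\lambda\|\psi\mathbf Q\|_1,\qquad \ell(\mathbf Q)=\langle\widehat{\boldsymbol\Gamma},\psi\mathbf Q\rangle-\int\psi^2\log\det\mathbf Q\,d\mu. \tag{2}$$
2. *Extrapolation.* Let $\check{\mathbf Q}$ minimize $\|\psi(\mathbf Q-\widetilde{\mathbf Q})\|$ over matrices whose entries are real-coefficient trigonometric polynomials of degree at most $p$ with at most $K$ terms.
3. *Factorization.* Project $\check{\mathbf Q}$ onto $\mathcal Q$ in the norm $\|\cdot\|$, and factor the result to obtain $\widehat{\mathbf A}$.

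Our statistic is $\mathcal T_{y\mapsto x}=\|\widehat{\boldsymbol\theta}_{(2)}\|$. The loss in (2) is a weighted Whittle likelihood, as in [11], and penalizing the inverse spectrum follows [14]. We penalize $\psi\mathbf Q$ rather than $\mathbf Q$, which removes the need for a restricted eigenvalue condition.

## III. Theoretical Results

We first state the assumptions and the main theorem. We then bound the detection limit for an arbitrary band, and evaluate the bounds for an arc.

### A. Key Assumptions and Their Implications

**Assumption 1.** The model is stable and $\mathbf Q^*\in\mathcal Q$.

This quantifies the stability assumption of [1]. It implies that the GC measure of $\mathbf z^\circ$ from $y$ to $x$ is within constant factors of $\|\boldsymbol\theta^*_{(2)}\|^2$. Indeed, the excess prediction variance of the reduced model lies between $M^{-1}\|\boldsymbol\theta^*_{(2)}\|^2$ and $M\|\boldsymbol\theta^*_{(2)}\|^2$.

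**Assumption 2.** Each entry of $\mathbf Q^*$ has at most $K$ nonzero coefficients.

This says that the partial correlations of $\mathbf z^\circ$ are sparse, at unknown lags. If the matrices $\mathbf A_j$ have $k$ nonzero entries in total, it holds with $K=k^2+k+1$. Unlike the sparsity assumption of [1], it concerns both equations.

**Assumption 3.** The process $\mathbf s$ is strictly stationary with mean zero, its spectral measure is supported in $E$, and $\mathbb E\|\mathbf s_t\|^2\le\Pi$.

The hidden input need not be Gaussian or independent of $\boldsymbol\epsilon$. In particular, it may cancel the band, so the assumption also covers recordings from which a band has been filtered out.

**Definition 1.** The *detection limit* $\rho_*$ is the infimum of the values $\rho$ for which some test of $H_0$ against $\|\boldsymbol\theta_{(2)}\|\ge\rho$ has worst-case type I and type II errors, under Assumptions 1–3, summing to at most $1/3$.

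**Definition 2.** The *Turán constant* $\kappa_p(E,m)$ is the maximum of

$$\|P\|\Big/\Big(\int_{E^c}|P|^2d\mu\Big)^{1/2}$$

over nonzero $P=\sum_{j=0}^pc_je^{-ij\omega}$ with real coefficients and at most $m$ terms. We write $\kappa(E,m)=\sup_p\kappa_p(E,m)$.

### B. Main Theoretical Results

**Theorem 1 (Main Theorem).** *Let $E=[-\pi\gamma,\pi\gamma]$ with $0<\gamma<1$, let $\Lambda=\cot(\pi(1-\gamma)/4)$, and let $p\ge2K$. Then*

$$\frac cK\min\Big\{1,\frac{\Lambda^{4K-2}}{n+p}\Big\}\ \le\ \rho_*^2\ \le\ C\Big(\frac K{1-\gamma}\Big)^{C}\,\frac{\Lambda^{4K}\log n\,\log(n\Pi)}n. \tag{3}$$

*In particular, if $\gamma$ and $M$ are fixed, $p\le n^{1+o(1)}$ and $\log\Pi=n^{o(1)}$, then*

$$\rho_*^2=n^{o(1)}\min\{1,\Lambda^{4K}/n\}. \tag{4}$$

Theorem 1 follows from the next three theorems. The first two hold for every band.

**Theorem 2 (Sufficient Conditions).** *Under Assumptions 1–3, for every $p$, with probability at least $1-n^{-r}$,*

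$$\|\widehat{\mathbf A}-\mathbf A^*\|^2\le\varepsilon_n^2:=C\,\kappa^2(E_\Delta,2K)\,\frac{r^2K\log n\,\log(n\Pi)}{n\Delta}.$$

*Hence the test that rejects when $\mathcal T_{y\mapsto x}>\varepsilon_n$ has false positive probability at most $n^{-r}$. Its power is at least $1-n^{-r}$ whenever $\|\boldsymbol\theta^*_{(2)}\|>2\varepsilon_n$.*

*Proof.* If $8L>n$, the claim is trivial, since $\kappa\ge1$ and $\mathbf A$ is bounded on $\mathcal Q$ by Lemma B.3. Otherwise we work on the event of Lemma B.2. On this event, every coefficient of $\widehat{\boldsymbol\Gamma}-\psi\mathbf F^*$ up to lag $p+2L$ is at most $\lambda$ in absolute value.

**Step 1.** Let $\mathbf D=\widetilde{\mathbf Q}-\mathbf Q^*$. The eigenvalues of $\mathbf F^{*1/2}\widetilde{\mathbf Q}\mathbf F^{*1/2}$ lie in $(0,M^2]$, where $x-1-\log x\ge(x-1)^2/(2M^4)$. So at each frequency,

$$\operatorname{tr}(\mathbf F^*\widetilde{\mathbf Q})-2-\log\det(\mathbf F^*\widetilde{\mathbf Q})\ \ge\ \|\mathbf D(\omega)\|_F^2/(2M^6). \tag{5}$$

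Multiplying by $\psi^2$ and integrating gives

$$\ell(\widetilde{\mathbf Q})-\ell(\mathbf Q^*)\ge c\|\psi\mathbf D\|^2-\lambda\|\psi\mathbf D\|_1 .$$

Let $S$ index the nonzero coefficients of $\psi\mathbf Q^*$, so that $|S|\le4K(4L+1)$. Optimality of $\widetilde{\mathbf Q}$ and the triangle inequality give

$$c\|\psi\mathbf D\|^2+\lambda\|(\psi\mathbf D)_{S^c}\|_1\le3\lambda\|(\psi\mathbf D)_S\|_1\le3\lambda\sqrt{|S|}\,\|\psi\mathbf D\|.$$

Thus $\|\psi(\widetilde{\mathbf Q}-\mathbf Q^*)\|\le C\lambda\sqrt{KL}$.

**Step 2.** Since $\mathbf Q^*$ is feasible in the second stage,

$$\|\psi(\check{\mathbf Q}-\mathbf Q^*)\|\le2\|\psi(\widetilde{\mathbf Q}-\mathbf Q^*)\|.$$

Each entry of $\check{\mathbf Q}-\mathbf Q^*$ has at most $2K$ terms, and $\psi\ge1/4$ outside $E_\Delta$. Applying Definition 2 to each entry gives

$$\|\check{\mathbf Q}-\mathbf Q^*\|\le C\kappa(E_\Delta,2K)\,\lambda\sqrt{KL}.$$

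**Step 3.** Projection onto $\mathcal Q$ does not increase the distance to $\mathbf Q^*$. By Lemma B.3, factorization multiplies it by at most $M^4$. ∎

**Theorem 3 (Necessary Conditions).** *Let $p\ge2K$. There are a null and an alternative model satisfying Assumptions 1–3, with*

$$\|\boldsymbol\theta_{(2)}\|^2\ge\min\Big\{\frac1{8K},\ \frac{\kappa_p^2(E,2K)}{144(n+p)}\Big\}$$

*under the alternative, for which the two error probabilities of every test sum to at least $1/2$. In both models the hidden input is Gaussian, is independent of $\boldsymbol\epsilon$, and has a bounded spectral density.*

*Proof.* We split an extremal polynomial into a causal and an anticausal half, and use the halves as links in opposite directions.

**Step 1.** Let $P$ attain $\kappa=\kappa_p(E,2K)$, with $\|P\|=1$. Choose $2K$ lags in $[0,p]$ that contain its support. Reversing their order if necessary, we may assume that the last $K$ coefficients carry at least half of the energy. Shift all lags so that the $K$-th one is zero. Then $P=P_-+P_+$, where $P_-$ has lags in $[-p,0]$ and $P_+$ has lags in $[1,p]$. Put

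$$\beta^2=\min\Big\{\frac1{4K},\frac{\kappa^2}{72(n+p)}\Big\},\qquad
\mathbf Q^0=\begin{bmatrix}1&\beta P_-\\ \beta\overline{P_-}&1\end{bmatrix},\qquad
\mathbf Q^1=\begin{bmatrix}1&-\beta P_+\\ -\beta\overline{P_+}&1\end{bmatrix}.$$

Since $|\beta P_\pm|\le1/2$, both matrices have eigenvalues in $[1/2,3/2]$, and both satisfy Assumptions 1 and 2.

Let $r_\pm$ be real polynomials in $\zeta$ of degree at most $p$, without zeros in the closed unit disk, such that $|r_\pm|^2=1-\beta^2|P_\pm|^2$. Then $\mathbf Q^i=\mathbf B_i^H\mathbf B_i$ with

$$\mathbf B_0=\begin{bmatrix}r_-&0\\ \beta\overline{P_-}&1\end{bmatrix},\qquad
\mathbf B_1=\begin{bmatrix}1&-\beta P_+\\0&r_+\end{bmatrix}.$$

Both factors are polynomials in $\zeta$, invertible on the closed disk. The autoregressive polynomials are therefore $\mathbf B_i(0)^{-1}\mathbf B_i(\zeta)$. For $i=0$ this is lower triangular, so $H_0$ holds. For $i=1$ its first row is $[1,-\beta P_+]$, so $\|\boldsymbol\theta_{(2)}\|^2\ge\beta^2/2$.

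**Step 2.** Let $\mathbf F^i=(\mathbf Q^i)^{-1}$, whose eigenvalues lie in $[2/3,2]$. In model $i$, let $\mathbf s$ be Gaussian and independent of $\boldsymbol\epsilon$, with spectral density $(2\mathbf I-\mathbf F^i)\mathbb 1_E$. Its power is less than 3.

The two observed spectral densities both equal $2\mathbf I$ on $E$. On $E^c$ their difference is $\mathbf F^0(\mathbf Q^1-\mathbf Q^0)\mathbf F^1$, whose squared Frobenius norm is at most $32\beta^2|P|^2$. The covariance matrices $\mathbf R_0,\mathbf R_1$ of the whole record thus satisfy

$$\mathbf R_i\succeq\tfrac23\mathbf I,\qquad \|\mathbf R_0-\mathbf R_1\|_F^2\le32(n+p)\beta^2/\kappa^2 .$$

The sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\big[\mathbf R_1^{-1}(\mathbf R_0-\mathbf R_1)\mathbf R_0^{-1}(\mathbf R_0-\mathbf R_1)\big]\le36(n+p)\beta^2/\kappa^2\le\tfrac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. ∎

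It remains to evaluate the Turán constant. Nazarov [16] proved that, for an absolute constant $A$ and every measurable $E$ with $\mu(E)\le2/3$,

$$\kappa(E,m)\le\sqrt3\,e^{Am\mu(E)}. \tag{6}$$

For consecutive frequencies, sharp results are known [19], [20]. The next theorem shows that, on an arc, no other choice of frequencies gives a larger exponential rate.

**Theorem 4 (Sharp Turán Inequality).** *Let $E\subset\mathbb T$ be an arc with $\mu(E)=\gamma\in(0,1)$, and let $\Lambda=\cot(\pi(1-\gamma)/4)$. There is an absolute constant $C$ such that every trigonometric polynomial $P$ with at most $m$ terms, of any degree, satisfies*

$$\|P\|\le C\Big(\frac m{1-\gamma}\Big)^{C}\Lambda^m\Big(\int_{E^c}|P|^2d\mu\Big)^{1/2}.$$

*Conversely, $\kappa_{m-1}([-\pi\gamma,\pi\gamma],m)\ge\Lambda^{m-1}/(2\sqrt m)$.*

The proof is in Appendix A. We also use the inequality

$$\cot(a'/4)\le(a/a')^{\pi/2}\cot(a/4),\qquad 0<a'\le a\le\pi. \tag{7}$$

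It holds because $-\frac d{da}\log\cot(a/4)=1/(2\sin(a/2))\le\pi/(2a)$.

*Proof of Theorem 1.* The lower bound in (3) follows from Theorem 3 and the second part of Theorem 4.

For the upper bound, apply Theorem 2 with $r=1$ and $\Delta=(1-\gamma)/(2K)$. Let $a=\pi(1-\gamma)$. The complement of $E_\Delta$ is an arc of half-length $a'=a(1-1/(2\pi K))$. By (7), $\cot^{2K}(a'/4)\le3\Lambda^{2K}$, so Theorem 4 gives the bound.

Let $K_1=\lceil\log(n+p)/\log\Lambda\rceil$. For $K\le K_1$, (4) follows from (3). For $K>K_1$, monotonicity in $K$ gives $\rho_*^2\ge c/K_1$, while $\rho_*\le M$ by Lemma B.3. ∎

### C. Narrow Bands

When $\gamma K$ is small, the confounder costs only a constant factor, and a single convex program suffices.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $8L\le n$, and $K\mu(E_\Delta)\le1/128$. Let $\widehat{\mathbf Q}$ minimize*

$$\langle\widehat{\boldsymbol\Gamma},\mathbf Q\rangle-\int\psi\log\det\mathbf Q\,d\mu+2\lambda\|\mathbf Q\|_1$$

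*over $\mathcal Q$. Then its factor satisfies $\|\widehat{\mathbf A}-\mathbf A^*\|^2\le CrK\log n/n$ with probability at least $1-n^{-r}$.*

*Proof.* Let $\mathbf D=\widehat{\mathbf Q}-\mathbf Q^*$, and let $S$ index the at most $4K$ nonzero coefficients of $\mathbf Q^*$. Arguing from (5) as in Theorem 2,

$$c\|g\mathbf D\|^2+\lambda\|\mathbf D_{S^c}\|_1\le3\lambda\|\mathbf D_S\|_1 .$$

Hence $\|\mathbf D\|_1\le8\sqrt K\|\mathbf D\|$. As in the uncertainty principle of [23], the energy of $\mathbf D$ on $E_\Delta$ is at most $\mu(E_\Delta)\|\mathbf D\|_1^2\le\|\mathbf D\|^2/2$. So $\|g\mathbf D\|^2\ge\|\mathbf D\|^2/8$, which gives $\|\mathbf D\|\le C\lambda\sqrt K$. Lemma B.3 completes the proof. ∎

### D. Data-Driven Choice of the Band

The location of the confounder need not be known.

**Corollary 2.** *Suppose that Assumptions 1–3 hold for an unknown band $E$ consisting of at most $J$ arcs, with $\mu(E)\le\gamma\le1/4$. There is an estimator, depending on $E$ only through $J$ and $\gamma$, such that for every $p$, with probability at least $1-1/n$,*

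$$\|\widehat{\mathbf A}-\mathbf A^*\|^2\le Ce^{C\gamma K}\,\frac{J^3K^2\log n\,\log(n\Pi)}n .$$

*Proof.* Let $R=36JK$. We may assume $R<n$, since otherwise the bound is trivial. Let $\mathcal E$ be the family of bands of measure at most $\gamma+2J/R$ that consist of at most $J$ arcs with endpoints in $(2\pi/R)\mathbb Z$. Then $|\mathcal E|\le n^{2J}$, and some $\bar E\in\mathcal E$ contains $E$.

For each union $G$ of two members of $\mathcal E$, let $\widehat{\mathbf A}_G$ be the estimate of Section II-C with band $G$, $\Delta=1/R$ and $r=2J+1$. We have

$$\mu(G_\Delta)\le2\gamma+1/(6K)\le2/3,$$

so (6) gives $\kappa(G_\Delta,2K)\le Ce^{C\gamma K}$.

Apply Theorem 2 and a union bound over $E''\in\mathcal E$. With probability at least $1-1/n$, all the estimates $\widehat{\mathbf A}_{\bar E\cup E''}$ lie within $\varepsilon$ of $\mathbf A^*$, where $\varepsilon^2$ has the stated order. Select

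$$\widehat E\in\arg\min_{E'\in\mathcal E}\ \max_{E''\in\mathcal E}\|\widehat{\mathbf A}_{E'\cup E''}-\widehat{\mathbf A}_{E'}\|.$$

The choice $E'=\bar E$ shows that the minimum is at most $2\varepsilon$. Taking $E''=\bar E$ then gives $\|\widehat{\mathbf A}_{\widehat E}-\mathbf A^*\|\le3\varepsilon$. ∎

Since $\log\Lambda\ge\pi\gamma/2$, Theorem 1 shows that the exponent $\gamma K$ is optimal up to a constant factor.

### E. Discussion of the Results

**Remark 1 (The transition).** By (4), polynomial rates end at $K_*=\log n/(4\log\Lambda)$, which is about $\log n/(2\pi\gamma)$ for a narrow band. For the Chebyshev polynomial and $K\ge2$, the two models in Theorem 3 have order at most $K$. One has only a link from $x$ to $y$, and the other only a link from $y$ to $x$. So without sparsity, the direction of a link of squared size about $1/\log n$ is already undecidable at order $O(\log n)$.

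As a rough illustration that ignores polynomial factors, the recording analyzed in [1] has $n=1280$ samples at 25 Hz. A hidden drive below 1 Hz would give $\gamma=0.08$, $\Lambda^4\approx1.66$ and $K_*\approx14$.

**Remark 2 (The order $p$).** None of our upper bounds contains $p$, even logarithmically. The reason is that the covariance at lag $j$ is estimated from about $n+p-j$ products, so few lags are estimated poorly. The lower bound matches when $p\le n^{1+o(1)}$. We do not claim a sharp exponent for larger $p$.

**Remark 3 (Sparsity of the autoregressive coefficients).** Theorem 1 is sharp in terms of $K$. For models with $k\ge2$ nonzero autoregressive coefficients, our arguments place the exponential factor between $\Lambda^{2k-4}$ and $\Lambda^{4(k^2+k+1)}$. The lower end holds because each model in Remark 1 has at most $2K$ such coefficients. We have not closed this gap.

The onset of the exponential cost is nevertheless at $k\asymp1/\gamma$. If $\mathbf D$ is the difference of two $k$-sparse models in $\mathcal Q$, Lemma B.3 and the Cauchy–Schwarz inequality give $\|\mathbf D(\omega)\|_F\le C\sqrt k\|\mathbf D\|$. When $k\mu(E_\Delta)\le c$, half of the energy of $\mathbf D$ therefore lies outside $E_\Delta$. Restricting the second stage to such models then replaces $\kappa$ by $\sqrt2$ in Theorem 2.

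**Remark 4 (Leakage).** Suppose that $\mathbf s$ also has an independent Gaussian component outside $E$, with spectral density at most $\eta\mathbf I$, where $\eta\le1$. This allows for resonances such as the one simulated in [1]. The proof of Lemma B.2 still applies, with the means shifted by at most $\eta$. So Theorem 2 holds with $\lambda+\eta$ in place of $\lambda$ and with $\varepsilon_n^2=C\kappa^2KL(\lambda+\eta)^2$.

**Remark 5 (Computation).** The first and third stages involve convex programs in $O(p)$ variables and a spectral factorization. The second does not require a search over $p^K$ supports. Shifts of $\psi$ by lags more than $4L$ apart are orthogonal, so the least-squares gain is additive over clusters separated by such gaps. There are at most $(2p+1)(4L+1)^K$ possible clusters, and dynamic programming along the lag axis selects the best family.

**Remark 6 (Super-resolution).** The constant $\kappa(E,2k)$ also governs the minimax error of recovering $k$ spikes on a grid from their Fourier transform on $E^c$ [17]. Its order as $E^c$ shrinks, with $k$ fixed, was found in [18]. Theorem 4 gives its exact exponential rate in $k$ at every bandwidth.

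## IV. Concluding Remarks

Sparsity does protect Granger causal inference from a band-limited hidden input, provided that the band is discarded and then reconstructed. The model order drops out of the error, and the power of the input enters only logarithmically. The remaining cost is exponential in the product of bandwidth and sparsity, no test avoids it, and for an arc we have found its exact exponent. Two questions remain open: whether Theorem 4 holds for every set of measure $\gamma$, and whether the exponent is linear in the number of nonzero autoregressive coefficients.

## Appendix A. Proof of the Sharp Turán Inequality

We recover each coefficient of $P$ using a band-limited function that vanishes at all the other frequencies of $P$. Lemma A.1 designs the density of its zeros, and Lemma A.2 constructs the function. The reduction to an interval uses Boole's measure-preserving maps [21], the mechanism behind the Stein–Weiss identity [22]. In this appendix, $C$ and $C_0$ are absolute constants, and $\mathbb H$ is the upper half-plane.

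**Lemma A.1.** *Let $0<a<\pi$, and let $\Omega\subset\mathbb R$ be a finite union of bounded intervals of total length $m$. There is a function $\varrho:\mathbb R\to[0,1]$, equal to 1 almost everywhere on $\Omega$, such that $\varrho(t)-a/\pi=O(t^{-2})$ and*

$$U(z):=\int\log|z-t|\,\Big(\varrho(t)-\frac a\pi\Big)dt$$

*satisfies $U(z)-U(0)\le m\log\cot(a/4)$ for all $z\in\mathbb C$.*

*Proof.* **Step 1.** We first treat the interval $[-1,1]$. Put $\alpha=\tan(a/2)$ and $\sigma=\sec(a/2)$, so that $\sigma^2-\alpha^2=1$. For $z\in\mathbb H$, the number $\sigma^2/z^2-\alpha^2$ is not in $[0,\infty)$. Let $v(z)$ be its square root in $\mathbb H$, and set

$$\Psi(z)=\log\frac{1+v(z)}{1-v(z)} .$$

Then $\Psi$ is analytic, $0<\operatorname{Im}\Psi<\pi$, and $\Psi(z)=ia+O(|z|^{-2})$ at infinity. It extends continuously to $\mathbb R\setminus\{\pm1\}$, with the following boundary behavior.

- For $|x|<1$, $v$ is real with $|v|>1$, so $\operatorname{Im}\Psi=\pi$.
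- For $|x|>\sigma/\alpha$, $v$ is imaginary, so $\operatorname{Re}\Psi=0$.
- $\operatorname{Re}\Psi$ is odd, and it is nonnegative for $x<0$.

Parametrize $(-\sigma/\alpha,0)$ by $x=-q(v)$, where $q(v)=\sigma/\sqrt{v^2+\alpha^2}$ and $v>0$. Integrate by parts, using $1-q$ as the antiderivative of $-q'$. The boundary terms at $0$, $1$ and $\infty$ vanish. Substituting $v=\alpha\sinh u$ then gives

$$\int_{\mathbb R}(\operatorname{Re}\Psi)_\pm\,dx=\int_0^\infty\frac{2(q(v)-1)}{1-v^2}\,dv=\int_0^\infty\frac{2\,du}{\sigma+\alpha\cosh u}=2\log\frac{\sigma+1}\alpha=2\log\cot\frac a4 . \tag{8}$$

**Step 2.** We next transfer this to $\Omega$. Define

$$R(z)=\exp\int_\Omega\frac{dt}{t-z},\qquad b(z)=\frac m2\cdot\frac{1+R(z)}{1-R(z)} .$$

The function $R$ is real and rational, maps $\mathbb H$ into $\mathbb H$, and is negative in the interior of $\Omega$. At infinity it equals $1-m/z+O(|z|^{-2})$.

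Hence $b$ is a real rational self-map of $\mathbb H$, with $b(z)/z\to1$ and $|b|<m/2$ in the interior of $\Omega$. Such a map has the form

$$b(z)=z+b_0-\sum_i\frac{w_i}{z-x_i},\qquad b_0,x_i\in\mathbb R,\quad w_i>0 .$$

Boole's theorem [21] states that every map of this form preserves Lebesgue measure on $\mathbb R$.

Let $H(z)=\Psi(2b(z)/m)$, and let $\pi\varrho$ be the boundary value of $\operatorname{Im}H$. Then $0\le\varrho\le1$, $\varrho=1$ almost everywhere on $\Omega$, and $H(z)=ia+O(|z|^{-2})$. By (8) and measure preservation,

$$\int_{\mathbb R}(\operatorname{Re}H)_\pm\,dx=m\log\cot(a/4). \tag{9}$$

**Step 3.** Put $\varrho_0=\varrho-a/\pi$. Since $\operatorname{Im}H$ is bounded and harmonic, it is the Poisson integral of $\pi\varrho$. Comparing limits at $i\infty$ gives

$$H(z)=ia+\int\frac{\varrho_0(t)}{t-z}\,dt .$$

The decay of $H-ia$ forces $\int\varrho_0=0$. So $U$ is continuous on $\mathbb C$, harmonic off $\mathbb R$, and tends to zero at infinity.

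In $\mathbb H$ we have $\partial_xU=-\operatorname{Re}H$. Since $\varrho_0\in L^2$, the function $H-ia$ converges to its boundary values in $L^2$. Thus, for real $x$,

$$U(x)-U(0)=-\int_0^x\operatorname{Re}H(t)\,dt .$$

By (9), this is at most $m\log\cot(a/4)$. The maximum principle extends the bound to $\mathbb C$. ∎

**Lemma A.2.** *Let $0<a<\pi$, and let $S\subset\mathbb Z$ contain $0$ and have $m$ elements. There is an entire function $G$ with $G(0)=1$ and $G=0$ on $S\setminus\{0\}$, such that*

$$|G(z)|\le(2+|z|)^{C_0}\cot^m(a/4)\,e^{a|\operatorname{Im}z|}.$$

*Proof.* Apply Lemma A.1 to $\Omega=S+[-\frac12,\frac12]$. Put $V(t)=\int_0^t\varrho$ and

$$Z=\big\{j\in\mathbb Z\setminus\{0\}:\ \lfloor V(j+\tfrac12)\rfloor-\lfloor V(j-\tfrac12)\rfloor=1\big\}.$$

The increment of $V$ over each interval $[j-\frac12,j+\frac12]$ is at most 1, and it equals 1 for $j\in S$. Hence $Z\supset S\setminus\{0\}$.

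Let $n_Z$ be the nondecreasing counting function of $Z$, normalized by $n_Z(0)=0$. The floors telescope, so $\delta=n_Z-V$ satisfies $|\delta(t)|\le2\min\{1,|t|\}$. In particular $n_Z(t)=at/\pi+O(1)$, and therefore

$$G(z)=\lim_{X\to\infty}\prod_{j\in Z,\ |j|\le X}\Big(1-\frac zj\Big)$$

converges locally uniformly to an entire function with the required zeros.

Let $z=x+iy$ with $|y|\ge1$. Since $\int_{-X}^X\log|1-z/t|\,dt\to\pi|y|$, integration by parts gives

$$\log|G(z)|=a|y|+U(z)-U(0)-\int\delta(t)\operatorname{Re}\frac z{t(t-z)}\,dt .$$

The last integral is at most

$$4\int\frac{|z|\,dt}{(1+|t|)\,|t-z|}\le C\log(2+|z|)$$

in absolute value, as one sees by splitting at $|t|=|z|/2$ and $|t|=2|z|$. Lemma A.1 now gives the claim for $|y|\ge1$.

For $|y|<1$, we have $|G(x+iy)|\le|G(x+i)|$ because all the zeros are real. Enlarging $C_0$ completes the proof. ∎

*Proof of Theorem 4.* A rotation of $\mathbb T$ preserves the moduli of the coefficients. We may therefore assume that $E^c=(-a,a)$ with $a=\pi(1-\gamma)$. Write $P=\sum_{s\in S}c_se^{-is\omega}$ with $|S|=m$. After translating $S$, it suffices to bound $c_0$.

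Let $a'=a(1-1/(2m))$, $d=\lceil C_0\rceil+2$ and $h=(a-a')/d$. Take $G$ from Lemma A.2 with $a'$ in place of $a$, and set

$$\phi(z)=G(z)\Big(\frac{\sin hz}{hz}\Big)^d .$$

Then $\phi$ has exponential type at most $a$, equals 1 at $0$, and vanishes on $S\setminus\{0\}$. By (7), $\cot^m(a'/4)\le3\Lambda^m$. Hence

$$\|\phi\|_{L^2(\mathbb R)}\le Ch^{-C_0-1/2}\Lambda^m\le C\Big(\frac m{1-\gamma}\Big)^C\Lambda^m .$$

By the Paley–Wiener theorem, $\phi(x)=\int_{-a}^a\varphi(\omega)e^{-ix\omega}\,d\mu$ for some $\varphi$ with $\int|\varphi|^2d\mu=\|\phi\|^2_{L^2(\mathbb R)}$. Therefore

$$|c_0|=\Big|\sum_{s\in S}c_s\phi(s)\Big|=\Big|\int_{-a}^a\varphi P\,d\mu\Big|\le\|\phi\|_{L^2(\mathbb R)}\Big(\int_{E^c}|P|^2d\mu\Big)^{1/2}.$$

Summing the squares of these bounds over the $m$ coefficients proves the first claim.

For the second claim, take

$$P(\omega)=e^{-i(m-1)\omega/2}\,T_{m-1}\Big(\frac{\cos(\omega/2)}{\cos(\pi\gamma/2)}\Big).$$

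This is a real polynomial of degree $m-1$ in $e^{-i\omega}$, and $|P|\le1$ outside $[-\pi\gamma,\pi\gamma]$. Since $\sec(\pi\gamma/2)+\tan(\pi\gamma/2)=\Lambda$, we have $\sqrt m\,\|P\|\ge P(0)\ge\Lambda^{m-1}/2$. ∎

## Appendix B. Filtering, Concentration and Factorization Lemmas

**Lemma B.1 (Notch Filter).** *For every band $E$, $\Delta\in(0,1]$ and $L\ge1$, there is a real even trigonometric polynomial $g$ of degree at most $L$ such that $0\le g\le1$, $g\le\tau$ on $E$, and $g\ge1-\tau$ outside $E_\Delta$, where $\tau=12Le^{-L\Delta/2}$.*

*Proof.* Consider the squared Dolph–Chebyshev window [24],

$$W(\omega)=T_L^2\big(\cos(\omega/2)/\cos(\Delta/4)\big).$$

It is a nonnegative trigonometric polynomial of degree $L$, and $W\le1$ for $\Delta/2\le|\omega|\le\pi$. Also,

$$(2L+1)\int W\,d\mu\ge W(0)\ge e^{L\Delta/2}/4 .$$

So the normalized window has mass at most $\tau$ outside $[-\Delta/2,\Delta/2]$. Let $g$ be its convolution with the indicator of the complement of $E_{\Delta/2}$. ∎

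With the parameters of Section II-C and $8L\le n$, this gives $\tau\le2n(n\Pi)^{-4r}\le1/2$.

**Lemma B.2 (Deviation Condition).** *Suppose that Assumptions 1 and 3 hold, $8L\le n$, and $C_1$ is large enough. Then, with probability at least $1-n^{-r}$, all entries of $\widehat{\boldsymbol\Gamma}_j-(\psi\mathbf F^*)_j$ with $|j|\le p+2L$ are at most $\lambda$ in absolute value.*

*Proof.* Write $\tilde{\mathbf z}=\tilde{\mathbf z}^\circ+\tilde{\mathbf s}$. The estimate at lag $j\ge0$ pairs the first $\nu$ samples with the last $\nu$, where $\nu=N-j\ge n/2$.

The process $\tilde{\mathbf z}^\circ$ is Gaussian with spectral density $\psi\mathbf F^*\preceq M\mathbf I$. Each entry of its sample covariance is a quadratic form whose matrix has operator norm at most $1/\nu$ and Frobenius norm at most $1/\sqrt\nu$. By the Hanson–Wright inequality [25], it deviates from its mean by more than $t$ with probability at most $2e^{-c\nu\min\{t,t^2\}}$.

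Take $t=C\sqrt{r\log n/n}$ with $C$ large, and note that $r\log n\le n$. The sum of these probabilities over all $\nu\ge n/2$ and all four entries is at most $n^{-r}/4$. The same argument shows that, outside another event of probability $n^{-r}/4$, all averages of $\|\tilde{\mathbf z}^\circ_t\|^2$ over the first or last $\nu\ge n/2$ samples are at most $C$.

Next, $\mathbb E\|\tilde{\mathbf s}_t\|^2\le\tau^2\Pi$. Apply the maximal ergodic inequality forward and backward in time. All averages of $\|\tilde{\mathbf s}_t\|^2$ over initial or final segments are then at most $1/n$, except with probability $2n\tau^2\Pi\le n^{-r}/4$. By the Cauchy–Schwarz inequality, the terms involving $\tilde{\mathbf s}$ contribute at most $C/\sqrt n$ at every lag. ∎

**Lemma B.3 (Stability of Factorization).** *Every model in $\mathcal Q$ satisfies $M^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq M\mathbf I$, and the operator norms of $\mathbf A$ and $\mathbf A^{-1}$ on $\mathbb T$ are at most $M$. For any two models in $\mathcal Q$,*

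$$\|\mathbf A'-\mathbf A\|\le M^4\|\mathbf Q'-\mathbf Q\|,\qquad \|\boldsymbol\Sigma'^{-1}-\boldsymbol\Sigma^{-1}\|_F\le M^2\|\mathbf Q'-\mathbf Q\|.$$

*Proof.* Both $\mathbf A$ and $\mathbf A^{-1}$ are power series in $\zeta$ with constant term $\mathbf I$. Hence $\boldsymbol\Sigma\preceq\int\mathbf F\,d\mu$ and $\boldsymbol\Sigma^{-1}\preceq\int\mathbf Q\,d\mu$, which gives the bounds on $\boldsymbol\Sigma$. The bounds on $\mathbf A^{\pm1}$ then follow from $\mathbf Q\preceq M\mathbf I$ and $\mathbf F\preceq M\mathbf I$. Now

$$\mathbf A'^{-H}(\mathbf Q'-\mathbf Q)\mathbf A^{-1}=\boldsymbol\Sigma'^{-1}\mathbf A'\mathbf A^{-1}-(\mathbf A\mathbf A'^{-1})^H\boldsymbol\Sigma^{-1}.$$

The left side has norm at most $M^2\|\mathbf Q'-\mathbf Q\|$. On the right side, the constant term is $\boldsymbol\Sigma'^{-1}-\boldsymbol\Sigma^{-1}$. The part with positive powers of $\zeta$ is $\boldsymbol\Sigma'^{-1}(\mathbf A'-\mathbf A)\mathbf A^{-1}$. Both claims follow from Parseval's identity. ∎
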